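# Logarithmic Regret from Realizability Alone: When a Sub-optimality Gap Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known logarithmic regret bounds for reinforcement learning (RL) with linear function approximation combine a sub-optimality gap with structural assumptions on the transitions. We ask what a gap gives when only the optimal action-value function is linear. Let $d$ be the dimension, $H$ the horizon, $A$ the number of actions, $\Delta$ the gap and $B$ the span of the optimal value function. Suppose that a trajectory meets at most $m$ states with more than one optimal action. We give an online algorithm whose expected regret over $K$ episodes is $(HA)^{O(m+B/\Delta)}\,\tilde O\big(d^2(d+\log K)/\Delta^6\big)$. It needs no completeness, coverage, low rank or simulator. Its main subroutine learns from any finite policy class that contains an optimal policy, and for such classes the exponent $B/\Delta$ is optimal up to a constant. We then show that ties cannot be ignored. With two actions, values in $[0,1]$ and gap $1/160$, but many ties, every algorithm needs $\exp\big(\Omega(\min\{2^{c\sqrt{\log d}},\sqrt H\})\big)$ episodes. So for bounded values and polynomially many actions, a constant gap makes linear realizability sufficient when optimal actions are unique, and does not when ties are unrestricted.

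## 1 Introduction

A positive sub-optimality gap turns approximate knowledge of values into exact knowledge of optimal actions. He, Zhou and Gu (2021) used this to prove the first logarithmic regret bounds for RL with linear function approximation. Their results, like the later improvements, require a linear transition kernel or a closure property of the Bellman operator. The weakest natural assumption is only that the optimal action-value function $Q^*$ is linear in known features.

Under that assumption the main known results for online RL are negative. Wang, Wang and Kakade (2021) proved an exponential lower bound with bounded values and a constant gap, but their instance has exponentially many actions. Weisz, Szepesvári and György (2022) proved one with polynomially many actions, but without a gap. They expected that their instance could be modified to have a constant gap in the online setting. This leaves the following question.

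> *With few actions, do realizability and a constant gap suffice for sample-efficient online RL, and for logarithmic regret?*

We show that the answer depends on whether optimal actions may be tied, a point on which the usual gap assumption is silent. Since a gap can be inflated by rescaling values, we measure it against the span $B$ of the optimal value function. A constant gap then means $B/\Delta=O(1)$, as in Wang et al. (2021). Write $m$ for the largest number of tied states on a trajectory.

| Actions | Gap | Ties | Result under linear $Q^*$ | Reference |
|---|---|---|---|---|
| exponential | constant | none | exponential lower bound | Wang et al. (2021) |
| polynomial | not assumed | any | exponential lower bound | Weisz et al. (2022) |
| polynomial | constant | $m=O(1)$ | regret $\tilde O(\mathrm{poly}(d,H,A)\log K)$ | Theorem 5.2 |
| two | constant | any | no quasi-polynomial algorithm | Theorem 5.4 |

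The upper bound comes from a more general fact. For any finite class $\Pi$ that contains an optimal policy, an $\epsilon$-optimal policy can be learned from $(HA)^{O(m+B/\Delta)}\,\mathrm{poly}(1/\Delta,1/\epsilon)\log|\Pi|$ episodes (Theorem 4.2). The algorithm keeps a weighted population of policies and explores only trajectories that depart a few times from the population's vote. A penalty for disagreeing with the population pays for what this exploration cannot see. Linearity of $Q^*$ is needed only to decide when exploration can stop.

The lower bound embeds a combination lock in a low-dimensional space by hashing. Hash collisions break the Bellman equation, and we repair it exactly with rare side branches that have a constant gap of their own.

**Notation.** We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $\|v\|_{\Lambda}=\sqrt{v^\top\Lambda v}$. The symbol $\tilde O$ hides logarithmic factors other than $\log K$, so it may hide powers of $\log\log K$.

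## 2 Related Work

**Logarithmic regret with linear function approximation.** He et al. (2021) proved regret $\tilde O(d^3H^5\log K/\Delta)$ for linear MDPs and a similar bound for linear mixture MDPs. Papini et al. (2021) and Zhang et al. (2024) obtained high-probability bounds that do not grow with $K$. For linear MDPs, Zhang, Zheng and Xue (2026) proved an upper bound of $d^2H^3/\Delta+d^6H^5$ times logarithmic factors, and a lower bound $\Omega(dH^3\log K/\Delta)$. These upper bounds are much smaller than ours where they apply, but they do not apply under realizability alone.

**Linear realizability.** Weisz, Amortila and Szepesvári (2021) proved the first exponential lower bound for linear $Q^*$. Known polynomial upper bounds use a further assumption. Examples are deterministic transitions (Wen and Van Roy, 2013; Du et al., 2020b), a gap with low variance or hypercontractivity (Du et al., 2019; Wang et al., 2021), a gap with a simulator or state revisits (Du et al., 2020a; Li et al., 2021), and linear $V^*$ (Du et al., 2021). Our lower bound uses the repeated guessing rounds of Weisz et al. (2021, 2022) and the random termination of Wang et al. (2021). Embedding a lock approximately in low dimension goes back to Du et al. (2020a). The new step is to make such an embedding exact while keeping a constant gap.

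**Learning with a policy class.** Importance sampling learns any finite class at a cost proportional to $A^H$ (Kearns et al., 1999), and this is necessary in general (Krishnamurthy et al., 2016). Jia et al. (2023) avoid this cost by restricting the structure of the class. We leave the class arbitrary. We use the standard tools of weighted voting (Littlestone and Warmuth, 1994), importance weighting, and regression that abstains when uncertain (Li et al., 2008; Du et al., 2019).

## 3 Preliminaries

An episodic MDP has steps $h\in[H]$ and state spaces $\mathcal S_h$. In state $s$ the learner sees a nonempty set of available actions, contained in $[A]$ with $A\ge2$. After action $a$, a reward $r_h\in[0,1]$ and a next state are drawn from an unknown joint law depending on $(h,s,a)$. The functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ have their usual meaning, with $V_{H+1}=0$. A policy is *optimal* if it maximizes $Q^*_h(s,\cdot)$ at every $(h,s)$.

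The learner interacts only through whole episodes. Unless stated otherwise, the initial state $s_1^k$ of episode $k$ may depend arbitrarily on the past. The learner's rule $\pi_k$ for that episode may be randomized and history dependent.

**Definition 3.1.** The regret after $K$ episodes is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Definition 3.2.** Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\mathrm{gap}_{\min}$ be the infimum of its positive values. A state is *$\Delta$-ambiguous* if at least two of its actions have gap less than $\Delta$.

When $\mathrm{gap}_{\min}\ge\Delta$, the ambiguous states are exactly those with tied optimal actions.

**Assumption 3.3.** The learner knows an integer $m\ge0$ and numbers $B,\Delta$ with $0<\Delta\le\min\{1,B\}$ such that:

1. $V_h^*(s)-V_h^*(s')\le B$ for all $h$ and all $s,s'\in\mathcal S_h$;
2. every trajectory contains at most $m$ states that are $\Delta$-ambiguous.

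Part 1 concerns only $V^*$. Other policies may lose $\Omega(H)$, and an action may affect rewards arbitrarily far ahead. After an affine change of rewards, the instance of Wang et al. (2021) satisfies the assumption with $m=0$ and $B/\Delta=O(1)$.

## 4 RL with a Realizable Policy Class

**Assumption 4.1.** The learner knows a finite class $\Pi$ of deterministic Markov policies that contains an optimal policy $\pi^*$.

### 4.1 Algorithm

Fix a confidence level $\delta$, a budget $n$ and a number $\iota\ge\log(10H|\Pi|/\delta)$. Set
$$J=2m+\lceil24B/\Delta\rceil,\qquad C=(HA)^J,\qquad \delta_0=\frac{\delta}{5H}.$$

The subroutine controls an episode from some step $h_0$ onward. It uses *offsets* $c_h\in[0,H]$ for $h_0<h\le H$, and $c_{H+1}=0$. An offset is *valid* if
$$c_h-3B\le V_h^*(s)\le c_h\quad\text{for all }s\in\mathcal S_h. \tag{4.1}$$

Given a distribution $\nu$ on $\Pi$, the *vote* at $(h,s)$ is the action chosen by the largest $\nu$-mass of policies, with ties broken by index. Any other action is a *deviation*. On a trajectory from step $h_0$, let $\tau$ be the step after the $J$-th deviation, or $H+1$ if there are fewer than $J$ deviations. Define
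$$Y=\sum_{h=h_0}^{\tau-1}r_h+c_\tau,\qquad N_f=\big|\{h_0\le h<\tau:\ a_h\ne f_h(s_h)\}\big|\quad(f\in\Pi).$$

At each state, give the vote the label $0$, and give the other available actions the labels $1,2,\dots$ in order. Let $\Omega$ be the set of words $(\omega_{h_0},\dots,\omega_H)$ over $\{0,\dots,A-1\}$ with at most $J$ nonzero letters. Then $|\Omega|\le(1+H(A-1))^J\le C$.

To *play* $\omega$ is to take the action labeled $\omega_h$ at each step $h$, or the vote if no action has that label. A policy *matches* the resulting trajectory if its action at each visited state has label $\omega_h$, up to and including the $J$-th nonzero letter of $\omega$. If $\omega$ has fewer nonzero letters, this must hold through step $H$.

**Algorithm 1: $\mathrm{Vote}(h_0)$.** Let $\nu_1$ be uniform on $\Pi$ and let $\eta=\sqrt{2\iota/n}/(4CH)$. On call $t\le n$, from state $x_t\in\mathcal S_{h_0}$, toss a fair coin.

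1. On heads, draw $g\sim\nu_t$, follow it to the end, and *report* the reward collected. Set $\hat G_t\equiv0$.
2. On tails, play a uniformly random $\omega\in\Omega$ relative to the vote of $\nu_t$, and set
$$\hat G_t(f)=2|\Omega|\Big[\mathbf 1\{f\text{ matches}\}\,Y-\frac\Delta2\,\nu_t(\{g:g\text{ matches}\})\,(N_f-m)_+\Big].$$
3. Update $\nu_{t+1}(f)\propto\nu_t(f)\exp(\eta\hat G_t(f))$.

A call of $\mathrm{Vote}(H+1)$ only tosses the coin, and reports $0$ on heads.

**Calibration.** The offsets are learned backward. For $h=H,\dots,2$, run $n$ episodes that act arbitrarily before step $h$ and then call one dedicated copy of $\mathrm{Vote}(h)$. Let $\hat v_h$ be $2/n$ times the sum of its reports, and set $c_h=\min\{H,\hat v_h+3B/2\}$.

### 4.2 Sample Complexity Analysis

**Theorem 4.2.** Suppose that Assumptions 3.3 and 4.1 hold and that initial states are i.i.d. Let
$$n=\Big\lceil\frac{(72CH^2)^2\,\iota}{\Delta^2\min\{\Delta,\epsilon\}^2}\Big\rceil .$$
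Calibrate, call $\mathrm{Vote}(1)$ for $n$ episodes, and output the mixture $\frac1n\sum_t\nu_t$. This uses $Hn$ episodes. With probability at least $1-\delta$, the expected return of the mixture is within $\epsilon$ of optimal.

The next theorem shows that the exponent cannot be removed. For $m=0$ and fixed $B/\Delta\ge2$, the two theorems give the dependence $(HA)^{\Theta(B/\Delta)}$.

**Theorem 4.3.** Let $2\Delta\le B\le1$, $j=\lfloor B/\Delta\rfloor-1$ and $H\ge m+j+1$. Put
$$P=A^m\binom{H-1-m}{j}(A-1)^j .$$
There are a class $\Pi$ of size $P$ and a family of MDPs satisfying Assumptions 3.3 and 4.1 on which returning a $\Delta/2$-optimal policy with probability at least $1/2$ requires at least $P/2-2$ episodes.

## 5 RL with a Linear Optimal Action-Value Function

**Assumption 5.1.** We have $\mathrm{gap}_{\min}\ge\Delta$. There are known features with $\|\phi_h(s,a)\|_2\le1$ and unknown $\theta_h\in\mathbb R^d$ with $\|\theta_h\|_2\le2H\sqrt d$ such that $Q_h^*(s,a)=\langle\phi_h(s,a),\theta_h\rangle$.

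### 5.1 Algorithm

Take a $\Delta/3$-net of the parameter ball with at most $(1+12H\sqrt d/\Delta)^d$ points. Let $\Pi$ consist of the policies that are greedy for one net point at each step. The net points nearest to $\theta_1,\dots,\theta_H$ give an optimal policy, so Assumption 4.1 holds. Set
$$\iota=dH\log(1+12H\sqrt d/\Delta)+\log(10H/\delta).$$
Let $n$ be the least positive multiple of $4$ with
$$n\ge(5000\,dCH^3/\Delta^3)^2\,\iota\log^2(1+n), \tag{5.1}$$
and let $\rho^2=8d\log(1+n)/n$.

**Algorithm 2.** Calibrate the offsets. For each $h\in[H]$, create a new copy of $\mathrm{Vote}(h+1)$ and set $\Lambda_h=I$ and $u_h=0$. At step $h$ of each later episode, act as follows.

1. If $\|\phi_h(s_h,a)\|_{\Lambda_h^{-1}}\le\rho$ for every available $a$, take an action maximizing $\langle\phi_h(s_h,a),\Lambda_h^{-1}u_h\rangle$.
2. Otherwise take an action whose feature $\phi$ violates this inequality, and hand the rest of the episode to $\mathrm{Vote}(h+1)$. If it reports, let $y$ be $r_h$ plus the report. Add $\phi\phi^\top$ to $\Lambda_h$ and $y\phi$ to $u_h$.

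If a copy is needed more than $n$ times, act arbitrarily from then on.

### 5.2 Regret Analysis

**Theorem 5.2.** Under Assumptions 3.3 and 5.1, with probability at least $1-\delta$, Algorithm 2 takes only optimal actions in all but $2Hn$ episodes. With $\delta=1/(KH)$,
$$\mathbb E[\mathrm{Regret}(K)]\le2H^2n+1=(HA)^{O(m+B/\Delta)}\cdot\tilde O\Big(\frac{d^2(d+\log K)}{\Delta^6}\Big).$$

**Remark 5.3.** For bounded $m$ and $B/\Delta$, the bound is polynomial in $d,H,A$ and $1/\Delta$, and does not involve the number of states. So the exponential lower bound of Wang et al. (2021) cannot be reproduced with polynomially many actions while keeping bounded values, a constant gap and unique optimal actions. The guarantee is statistical: Algorithm 2 enumerates $\Pi$ and does not run in polynomial time.

Without a bound on $m$, even quasi-polynomial guarantees are impossible.

**Theorem 5.4.** Let $M\ge8$ be a power of two. There is a family of MDPs with two actions, horizon $H=3M^2$ and common features of dimension $d=M^{O(\log M)}$ with the following properties.

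1. The initial state and the transitions are common to the family. The total reward of an episode lies in $[0,1]$.
2. Every member satisfies Assumption 5.1 with $\Delta=1/160$ and $\|\theta_h\|_2=\sqrt d$.
3. For every algorithm and every $K\le2^{M-5}$, some member has $\mathbb E[\mathrm{Regret}(K)]\ge K/8$. Also, a policy output after fewer than $2^{M-5}$ episodes has expected sub-optimality at least $1/8$ on some member.

Padding the features and the horizon gives the bound $\exp\big(\Omega(\min\{2^{c\sqrt{\log d}},\sqrt H\})\big)$ for all large $d$ and $H$, where $c>0$ is an absolute constant.

## 6 Proof of the Main Results

This section proves the upper bounds. The lower bounds are proved in Appendix A.

### 6.1 Proof of Theorems 4.2 and 5.2

**Step 1: A gain that certifies sub-optimality.** Fix $\nu$ and a state $x$ at step $h_0$. Let $\mathbb E^f$ denote expectation when $f$ is followed from $x$, and let $\bar{\mathbb E}=\mathbb E_{g\sim\nu}\mathbb E^g$. Define
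$$G(f)=\mathbb E^f[Y]-\frac\Delta2\,\bar{\mathbb E}\big[(N_f-m)_+\big].$$
This gain involves only trajectory prefixes with at most $J$ deviations. Our key lemma says that it nevertheless controls the loss over the whole episode.

**Lemma 6.1.** If the offsets are valid, then
$$V_{h_0}^*(x)-\mathbb E_{g\sim\nu}V_{h_0}^g(x)\le\frac{2H}\Delta\Big(G(\pi^*)-\mathbb E_{f\sim\nu}G(f)\Big).$$

**Step 2: Guarantees for the subroutine.** For call $t$ of a copy of $\mathrm{Vote}(h_0)$, let
$$b_t=V^*_{h_0}(x_t)-\mathbb E_{g\sim\nu_t}V^g_{h_0}(x_t)\in[0,H].$$

**Lemma 6.2.** Suppose that the offsets are valid and that at most $n$ calls are made, from adaptively chosen states. With probability at least $1-\delta_0$,
$$\sum_tb_t\le R_n:=\frac{34CH^2}\Delta\sqrt{n\iota}.$$

**Lemma 6.3.** If $n\ge(72CH^2/\Delta^2)^2\iota$, calibration returns valid offsets with probability at least $1-2H\delta_0$.

*Proof of Theorem 4.2.* Apply Lemma 6.3, and then apply Lemma 6.2 to $\mathrm{Vote}(1)$. The sub-optimality of the output is the average of the conditional means of the $b_t$, each taken before $x_t$ is drawn. By Lemma D.1, except with further probability $\delta_0$, it is at most $R_n/n+H\sqrt{\iota/n}\le\epsilon$. ∎

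**Step 3: Stopping exploration.**

*Proof of Theorem 5.2.* By (5.1), Lemma 6.3 applies. Condition on valid offsets and fix $h$.

We first count the calls of $\mathrm{Vote}(h+1)$. Each feature added to $\Lambda_h$ has squared $\Lambda_h^{-1}$-norm greater than $\rho^2$ just before it is added. If $n/4$ features were added, Lemma D.3 would give $n\rho^2/4<2d\log(1+n)$, which is false. So fewer than $n/4$ calls see heads. By Hoeffding's inequality, the number of calls reaches $n$ with probability at most $e^{-n/8}\le\delta_0$.

Next we bound the regression error. The coin is independent of the transition at step $h$, so we may reveal it first. For a call that reports, $y_t+b_t$ lies in $[0,2H]$. Given the history up to the action at step $h$, its mean is $Q_h^*(s_h,a_h)=\langle\phi_t,\theta_h\rangle$. Thus
$$y_t=\langle\phi_t,\theta_h\rangle+\xi_t-b_t,$$
where $\xi_t$ is conditionally centered and $H$-sub-Gaussian.

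Since $\Lambda_h\succeq\sum_t\phi_t\phi_t^\top$, Lemma 6.2 gives
$$\Big\|\sum_t\phi_tb_t\Big\|^2_{\Lambda_h^{-1}}\le\sum_tb_t^2\le HR_n .$$
Combine this with Lemma D.3 and $\iota\ge d$. Except with probability $2\delta_0$, at all times
$$\|\Lambda_h^{-1}u_h-\theta_h\|_{\Lambda_h}\le2H\sqrt d+H\sqrt{2\iota+d\log(1+n)}+\sqrt{HR_n}\le4H\sqrt{\iota\log(1+n)}+\sqrt{HR_n}.$$
For a feature with $\|\phi\|_{\Lambda_h^{-1}}\le\rho$, the squared prediction error is therefore at most
$$\frac{256\,dH^2\iota\log^2(1+n)}n+\frac{544\,dCH^3\log(1+n)}\Delta\sqrt{\frac\iota n}<\frac{\Delta^2}4,$$
where the last step uses (5.1). Since $\mathrm{gap}_{\min}\ge\Delta$, every action taken in line 1 of Algorithm 2 is optimal.

The total failure probability is at most $5H\delta_0=\delta$. Outside the failure event, a sub-optimal action can occur only in the fewer than $Hn$ calibration episodes or in the at most $Hn$ later episodes that make a call.

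Finally, coupling with an optimal policy shows that the regret of an episode is at most $H$ times the probability that it contains a sub-optimal action. Hence $\mathbb E[\mathrm{Regret}(K)]\le H(2Hn+\delta K)$. ∎

### 6.2 Proof of the Key Technical Lemma

*Proof of Lemma 6.1.* Write $V^*=V^*_{h_0}(x)$. Let $\Gamma=\sum_{h=h_0}^{\tau-1}\mathrm{gap}_h(s_h,a_h)$ and $p=\bar{\mathbb E}[\mathbf 1\{\tau\le H\}]$. The Bellman equation and optional stopping give, for every policy $g$,
$$\mathbb E^g\Big[\sum_{h=h_0}^{\tau-1}r_h+V_\tau^*(s_\tau)\Big]=V^*-\mathbb E^g[\Gamma]. \tag{6.1}$$

We compare the two terms of $G$ separately. By (4.1) and (6.1),
$$\mathbb E^{\pi^*}[Y]\ge V^*,\qquad \bar{\mathbb E}[Y]\le V^*-\bar{\mathbb E}[\Gamma]+3Bp. \tag{6.2}$$

At an unambiguous state, disagreeing with $\pi^*$ incurs a gap of at least $\Delta$. At most $m$ visited states are ambiguous, so on every trajectory
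$$\Delta\,(N_{\pi^*}-m)_+\le\Gamma. \tag{6.3}$$

An action other than the vote is chosen by $\nu$-mass at most $1/2$. If $\tau\le H$, the trajectory contains $J$ such actions before $\tau$, and so $\mathbb E_{f\sim\nu}N_f\ge J/2$. Hence on every trajectory
$$\frac\Delta2\,\mathbb E_{f\sim\nu}(N_f-m)_+\ge\frac\Delta2\Big(\frac J2-m\Big)\mathbf 1\{\tau\le H\}\ge6B\,\mathbf 1\{\tau\le H\}. \tag{6.4}$$

Combining (6.2), (6.3) and (6.4),
$$G(\pi^*)-\mathbb E_{f\sim\nu}G(f)\ge\big(\bar{\mathbb E}[\Gamma]-3Bp\big)-\tfrac12\bar{\mathbb E}[\Gamma]+6Bp=\tfrac12\bar{\mathbb E}[\Gamma]+3Bp .$$

A policy loses at most $H$ from step $\tau$ onward, so (6.1) also gives
$$V^*-\mathbb E_{g\sim\nu}V^g_{h_0}(x)\le\bar{\mathbb E}[\Gamma]+Hp.$$
The lemma follows because $\Delta\le\min\{1,B\}$. ∎

## 7 Conclusion

With bounded span, few actions and few ties, a constant gap makes realizability sufficient. An optimal policy in the class gives polynomial sample complexity, and a linear $Q^*$ gives logarithmic regret. With unrestricted ties, a constant gap is insufficient even for two actions and linear $Q^*$.

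Several questions remain. We do not know whether Theorem 5.2 can be attained in polynomial time, or whether linearity allows a smaller base than $HA$. We also do not know whether Theorem 5.4 holds with $d$ polynomial in $M$, or with $\|\theta_h\|_2=O(1)$.

## A Additional Proofs of the Main Results

### A.1 Proof of Theorem 4.3

Label the actions $0,\dots,A-1$, and let the state be the word of actions taken so far. The first $m$ steps pay nothing. In steps $m+1,\dots,H-1$, action $0$ pays $\Delta$ and the other actions pay nothing.

The secret is a word of length $H-1$ with exactly $j$ nonzero letters after position $m$, so there are $P$ secrets. Step $H$ has a single action, which pays a bonus $(j+1)\Delta\le B$ if the state equals the secret. For each secret, $\Pi$ contains the policy that follows it and plays $0$ off its path.

Let $v_h$ be the reward from playing $0$ from step $h$ onward, without the bonus. Off the secret path, $V_h^*=v_h$, and actions are tied only in the first $m$ steps. On the path, suppose that $i\le j$ costly letters remain. Then $V_h^*=v_h+(j+1-i)\Delta$, and every wrong action has value at most $v_h$. Thus Assumptions 3.3 and 4.1 hold.

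Every word other than the secret loses at least $\Delta$. A $\Delta/2$-optimal policy must therefore play the secret with probability at least $1/2$.

Run the learner for $n$ episodes with the bonus removed. It tries at most $n$ words, and its output plays at most two words with probability at least $1/2$. The real run is identical unless the secret is tried. For a uniform secret, the success probability is thus at most $(n+2)/P$. ∎

### A.2 Proof of Theorem 5.4

Write $M=2^L$ and $p=1/(8M)$. Choose a prime $q\in[2^{15}M^4,2^{16}M^4]$ and let $\mathbb F=\mathbb F_q$. The family is indexed by a secret $z\in\{0,1\}^M$. We regard all values as functions of $z$.

**Step 1: Hashing.** For a binary word $x$ of length $t\le M$, let $I_x(z)$ indicate that $x$ is a prefix of $z$. Put
$$v_0=(z_1-x_1,\dots,z_t-x_t,0,\dots,0)\in\mathbb F^M.$$
Given a seed $\lambda=(\lambda_1,\dots,\lambda_L)\in(\mathbb F^2)^L$, let $Z_\ell$ be the two-row matrix whose rows are the two halves of $v_{\ell-1}$, and let $v_\ell=\lambda_\ell^\top Z_\ell$. The scalar $v_L$ is a standard multilinear fingerprint of $v_0$. Define
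$$g_{x,\lambda}=\mathbf 1\{v_L=0\},\qquad\alpha_x=\mathbb E_\lambda\, g_{x,\lambda},$$
with $\lambda$ uniform.

Given the earlier parts of the seed, $v_\ell$ vanishes with probability $q^{-\operatorname{rank}Z_\ell}$. Splitting on the first $\ell$ with $v_\ell=0$ gives
$$\alpha_x=I_x+\varepsilon_x,\qquad\varepsilon_x=\frac Lq\,\mathbb E_{\ell,\lambda}\big[\chi(\operatorname{rank}Z_\ell)\big], \tag{A.1}$$
where $\ell$ is uniform on $[L]$, $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=1/q$. In particular $0\le\varepsilon_x\le1/16$. When $I_x=1$ we have $g_{x,\lambda}=1$ and $\varepsilon_x=0$.

Consider the following affine functions of $z$, over all choices of $x,\lambda,\ell$:

- the coordinates $z_i$ and the fingerprint $v_L$;
- the entries of $Z_\ell$;
- the sums $\sum_{i\le n}Z_\ell(a,i)s^{i-1}$, for every row $a$, column index $n$ and $s\in\mathbb F$.

Let $\mathcal L$ be the set of their linear parts. These depend on $x$ only through its length, so
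$$|\mathcal L|\le M+(M+1)q^{2L}(1+2M+2Mq)\le q^{2L+2}.$$

We use four definitions.

- A *cell* is a $\{0,1\}$-valued function of $z$ determined by at most four forms in $\mathcal L$.
- A set $S\subseteq\{0,1\}^M$ is *checkable* if some random cell $u$ has $u(z)=1$ surely for $z\in S$, and $\mathbb E\,u(z)\le9/10$ for $z\notin S$. Fix one such random cell for each checkable set.
- A function is *elementary* if it takes values in $[-1,1]$ and is determined by two cells and the rank of one matrix $Z_\ell$.
- A function is *small* if it is $3L/q$ times a convex combination of elementary functions.

By (A.1), a sum of at most three terms $\varepsilon_x\Phi$ is small whenever each $\Phi$ is an average of $[-1,1]$-valued functions of two cells. The words $x$ may differ between terms. The next lemma lets us cancel any small Bellman error exactly.

**Lemma A.1.** Let $f$ be small and $\kappa\in[0,2]$. There are weights $p_S\ge0$ on the checkable sets with $\sum_Sp_S\le p/2$, and a constant $\zeta\in[-2,0]$, such that for every $z$,
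$$\sum_Sp_S\,\frac{39+\mathbf 1_S(z)}{40}+\Big(p-\sum_Sp_S\Big)\zeta=\kappa f(z).$$

**Step 2: The MDP.** We describe a process that ends with a single payoff in $[-2,2]$. The MDP pays the reward $(\text{payoff}+2)/4$ at that moment and then enters an absorbing state. All other rewards are zero. Until the end of Step 3, values are in payoff units.

The two actions are *accept* and *reject*. There are $M$ rounds, followed by an exit round. States record the step and the round, and we keep only reachable states. There are three kinds of states besides the absorbing one.

*Exit states.* The exit round, started with a cell $u$, ends at once with payoff $(1+u(z))/2$ under either action.

*Check states.* Such a state is labeled by a checkable set $S$. Rejecting ends the process with payoff $39/40$. Accepting draws the random cell of $S$ and starts the next round with it.

*Lock states.* Such a state is a tuple $(u,x,\lambda,b)$, where $u$ is a cell, $x$ is a word of length less than $M$, $\lambda$ is a seed and $b$ is the bit on offer. Each of the first $M$ rounds, when started with a cell $u$, begins at $(u,\emptyset,0,0)$. The first round has $u\equiv1$.

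At a lock state, abbreviate
$$w=\frac{1+u}2,\qquad g=g_{x,\lambda},\qquad e_a=\mathbf 1\{z_{|x|+1}=a\},\qquad\kappa=(1-p)^{-j},$$
where $j$ is the number of lock decisions already made in this round. Under the rules below, $j=|x|+\sum_ix_i+b\le2M-1$. Hence $1\le\kappa\le\kappa/(1-p)\le4/3$.

The first three rules specify what happens with probability $1-p$, and name a function $f$.

1. *Reject, with $b=0$.* Move to $(u,x,\lambda,1)$. Here $f=(w-\frac18)\,g\,e_1\,\varepsilon_x$.
2. *Accept, with $y=xb$ shorter than $M$.* Move to $(u,y,\lambda',0)$ with $\lambda'$ uniform. Writing $e_1'=\mathbf 1\{z_{|y|+1}=1\}$, here
$$f=w\,g\,e_b\,\varepsilon_x-\tfrac18\varepsilon_y-(w-\tfrac18)\,\alpha_y\,e_1'\,\varepsilon_y .$$
3. *Accept, with $y=xb$ of length $M$.* End with payoff $\kappa\,w\,I_y/(1-p)$. Here $f=w\,g\,e_b\,\varepsilon_x$.

Each $f$ is small, because $g\,e_a$ and $g_{y,\lambda'}e_1'$ are cells. The remaining probability $p$ is allocated by Lemma A.1, applied to $f$ and $\kappa$. The process moves to check state $S$ with probability $p_S$, and ends with payoff $\zeta$ with probability $p-\sum_Sp_S$.

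4. *Reject, with $b=1$.* With probability $\kappa/4$, start the next round with the cell $g$. Otherwise end with payoff $-(\kappa/8)/(1-\kappa/4)$.

The process lasts at most $M(2M+1)+1\le H$ steps. The weights $p_S$ and the constant $\zeta$ depend on $f$ as a function, and not on the actual secret. So the transitions do not depend on $z$. The only payoffs that do are those of rule 3 and of the exit round.

**Step 3: Values, gaps and linearity.** We prove two claims together by backward induction. First, a round started with $u$ has value $(1+u)/2$. Second, at a lock state,
$$Q^*(\text{accept})=\kappa\,w\,g\,e_b\,\alpha_x,\qquad Q^*(\text{reject})=\kappa\,g\Big[\tfrac18+(1-b)(w-\tfrac18)\,e_1\,\alpha_x\Big]. \tag{A.2}$$
The first claim holds for the exit round by definition.

At check state $S$, accepting has value $1$ if $z\in S$, and at most $19/20$ otherwise. So the state has value $(39+\mathbf 1_S)/40$, and its two actions differ by at least $1/40$.

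Suppose that (A.2) holds at a lock state. There are three cases.

- If $g=0$, both actions have value $0$ and are tied.
- If $g=1$ and $I_x=0$, then $\alpha_x\le1/16$, and rejecting is better by at least $1/16$.
- If $I_x=1$, then $g=\alpha_x=1$. Accepting is better exactly when $e_b=1$, and the two values differ by at least $1/8$.

Taking the maximum in each case gives
$$V^*=\begin{cases}\kappa\big[\frac g8+(w-\frac18)I_{x1}\big],&b=1,\\[3pt] \kappa\big[\frac g8+(w-\frac18)(I_x+g\,e_1\,\varepsilon_x)\big],&b=0.\end{cases} \tag{A.3}$$
At the start of a round this equals $w$, which gives the first claim.

It remains to derive (A.2) from the values of the successor states. By (A.3), the branch of probability $1-p$ contributes the following amounts under rules 1, 2 and 3 respectively:
$$\kappa\big[\tfrac g8+(w-\tfrac18)I_{x1}\big],\qquad\kappa\big[wI_y+\tfrac18\varepsilon_y+(w-\tfrac18)\alpha_ye_1'\varepsilon_y\big],\qquad\kappa\,wI_y .$$
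By Lemma A.1, the other branches contribute $\kappa f$. Since $g\,e_a\,\alpha_x=I_{xa}+g\,e_a\,\varepsilon_x$, each total agrees with (A.2). Rule 4 has value $\frac\kappa4\cdot\frac{1+g}2-\frac\kappa8=\frac{\kappa g}8$, which also agrees. This completes the induction.

Passing to reward units divides gaps by four, so $\mathrm{gap}_{\min}\ge1/160$.

For linearity, write $\alpha_x$ as an average over seeds. Then (A.2), and the formulas at the other states, show that every $Q^*$ value in reward units is an average of $[0,1]$-valued functions of at most seven forms in $\mathcal L$. Let $d=(q|\mathcal L|)^7=M^{O(\log M)}$ and define
$$\theta(z)=q^{7/2}\big(\mathbf 1\{(\ell_1(z),\dots,\ell_7(z))=v\}\big)_{(\ell_1,\dots,\ell_7)\in\mathcal L^7,\ v\in\mathbb F^7}.$$
Its norm is $\sqrt d$. A $[0,1]$-valued function of seven forms equals $\langle\phi,\theta(z)\rangle$, where $\phi$ holds $q^{-7/2}$ times its table of values in the corresponding block. Such a vector has norm at most one, and so does any average of such vectors. The absorbing state has feature zero. These features do not depend on $z$, which proves parts 1 and 2.

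**Step 4: The secret stays hidden.** Under any strategy, a round enters a check state with probability at most $2M\cdot p/2=1/8$. Rule 4 is used at most once in a round, and continues the process with probability at most $1/3$. So each round leads to another with probability less than $1/2$, and the exit round is reached with probability at most $2^{-M}$.

Define a null model by setting the payoffs of rule 3 and of the exit round to zero. Its only positive payoffs occur at check states. The expected payoff of any strategy in it is therefore at most $\sum_{i\ge0}2^{-i}/8=1/4$, which is $9/16$ in reward units. In every real model the optimal payoff is $1$, which is $3/4$ in reward units.

Draw $z$ uniformly, and couple the learner's runs in the real and null models. The runs agree until an episode reaches the exit round or ends with the payoff of rule 3 and $y=z$. The null run is independent of $z$, and each episode ends only once. So the runs differ within $K$ episodes with probability at most $2K\cdot2^{-M}\le1/16$.

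Averaged over $z$, each of the $K$ episodes therefore has expected regret at least $3/4-9/16-1/16=1/8$. This proves the regret bound. For the last claim, run the output policy as one more episode. ∎

## B Proof of Lemmas in Section 6

### B.1 Proof of Lemma 6.2

Condition on the history at the start of call $t$, including $x_t$. Let $G_t$ be the gain for $\nu_t$ and $x_t$.

A trajectory of $f$ determines exactly one word $\omega^f\in\Omega$: its labels before $\tau$, padded with zeros. Playing $\omega$ and following $f$ take the same actions for as long as the labels of $f$ agree with $\omega$. So for any bounded function $F$ of the trajectory stopped at $\tau$,
$$\mathbb E^{\text{play }\omega}\big[\mathbf 1\{f\text{ matches}\}F\big]=\mathbb E^f\big[\mathbf 1\{\omega^f=\omega\}F\big].$$
Each word is played with probability $1/(2|\Omega|)$. Summing over $\omega$, for both terms of $\hat G_t$, shows that $\hat G_t(f)$ has conditional mean $G_t(f)$.

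Since $Y\in[0,2H]$, we have $|\hat G_t|\le4CH$. Lemma D.2 gives
$$\sum_t\big(\hat G_t(\pi^*)-\mathbb E_{f\sim\nu_t}\hat G_t(f)\big)\le4CH\sqrt{2n\iota}.$$
Each summand lies in an interval of length $16CH$. Pad the sequence with zeros if there are fewer than $n$ calls. By Lemma D.1, with probability at least $1-\delta_0$, the same sum with $G_t$ in place of $\hat G_t$ is at most $12CH\sqrt{2n\iota}$. Now apply Lemma 6.1 and use $24\sqrt2<34$. ∎

### B.2 Proof of Lemma 6.3

Suppose that the offsets after step $h$ are valid, and let $\bar v=\frac1n\sum_tV_h^*(x_t)$. Count a missing report as zero. Then twice the report of call $t$ lies in $[0,2H]$ and has conditional mean $V_h^*(x_t)-b_t$.

By Lemmas 6.2 and D.1, with probability at least $1-2\delta_0$,
$$|\hat v_h-\bar v|\le\frac{R_n}n+H\sqrt{\frac{2\iota}n}\le\frac{36CH^2}\Delta\sqrt{\frac\iota n}\le\frac\Delta2\le\frac B2 .$$
Every value $V_h^*(s)$ is within $B$ of $\bar v$, and hence within $3B/2$ of $\hat v_h$. So $c_h$ is valid. Backward induction and a union bound finish the proof. ∎

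## C Proof of Lemma A.1

We first show that every elementary function is constant on the parts of some partition of $\{0,1\}^M$ into at most $4M^2$ checkable sets.

Let the function be determined by cells $u,u'$ and the rank of $Z=Z_\ell$, which has $N\le M/2$ columns. Let $n_1$ index the first nonzero column of $Z$. Let $n_2$ index the first column linearly independent of that one. Set either index to $N+1$ if there is no such column. The pair $(n_1,n_2)$ determines the rank and takes at most $M^2$ values.

Partition the secrets according to $(n_1,n_2,u,u')$. Each part is defined by five conditions:

1. the first $n_1-1$ columns vanish;
2. the first $n_2-1$ columns have rank at most one;
3. those of the columns $n_1,n_2$ that exist are linearly independent;
4. $u$ has the prescribed value;
5. $u'$ has the prescribed value.

The indicators of conditions 3, 4 and 5 are cells. For conditions 1 and 2, view the two rows of the relevant initial columns as the coefficients of polynomials $P_1,P_2$. Draw $s,s'\in\mathbb F$ independently and uniformly, and use the respective cells
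$$\mathbf 1\{P_1(s)=P_2(s)=0\},\qquad\mathbf 1\{P_1(s)P_2(s')=P_1(s')P_2(s)\}.$$

Each equals one surely when its condition holds. When the condition fails, the cell equals one only at zeros of a nonzero polynomial of total degree less than $M$. For the second cell, the coefficients of that polynomial are the $2\times2$ minors. By the Schwartz–Zippel lemma, this has probability at most $M/q\le1/2$.

Choosing one of the five tests uniformly gives a random cell that equals one on the part and has mean at most $9/10$ elsewhere. So every part is checkable.

Now let $\gamma=3L/q$ and write $f=\gamma\,\mathbb E[F]$ with $F$ elementary. Since $1+F\in[0,2]$, expanding over the parts gives
$$f+\gamma=\sum_S\beta_S\mathbf 1_S,\qquad\beta_S\ge0,\qquad\sum_S\beta_S\le8\gamma M^2 .$$
Set $p_S=40\kappa\beta_S$ and $\bar p=\sum_Sp_S$. Then
$$\bar p\le\frac{1920LM^2}q\le\frac1{16M}=\frac p2.$$
The required identity holds with
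$$\zeta=-\frac{39\bar p/40+\kappa\gamma}{p-\bar p}.$$
This lies in $[-2,0]$ because $\kappa\gamma\le p/2$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Azuma–Hoeffding).** Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_t)$, each lying in a fixed interval of length $R$. With probability at least $1-\delta$,
$$\sum_t\big(\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t\big)\le R\sqrt{n\log(1/\delta)/2}.$$

**Lemma D.2 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** Run exponential weights with rate $\eta$ from the uniform distribution on $\Pi$, on at most $n$ gain vectors with entries in $[-R,R]$. Its regret against every $f\in\Pi$ is at most $\log|\Pi|/\eta+\eta nR^2/2$.

**Lemma D.3 (Abbasi-Yadkori et al., 2011, Lemma 11 and Theorem 1).** Let $\phi_i\in\mathbb R^d$ satisfy $\|\phi_i\|_2\le1$, and let $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top$. Then
$$\sum_{i\le t}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2d\log(1+t).$$
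Suppose also that the $\phi_i$ are predictable and that the $\xi_i$ are conditionally centered and $R$-sub-Gaussian. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\phi_i\xi_i\Big\|^2_{\Lambda_t^{-1}}\le R^2\big(d\log(1+t)+2\log(1/\delta)\big).$$
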